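\documentclass[11pt]{lmcs}

\usepackage{amsmath,amssymb,hyperref}
\theoremstyle{definition}\newtheorem{con}[thm]{Construction}
\newcommand{\dbl}[1]{\mathbb{#1}}
\newcommand{\cat}[1]{\mathcal{#1}}
\newcommand{\Rel}{\mathbb{R}\mathrm{el}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\proto}{\nrightarrow}

\title[Dependent Products in Finitely Presented Schemas]{Dependent Products in Finitely Presented Double-Categorical Database Schemas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
It is asked when the double-categorical schema generated by finitely many dependencies, with tabulators and distributive coproducts, already has right adjoints to substitution. This happens exactly when the effect of insertions on positive queries is again given by positive queries. For example, the schema generated by a finitely presented category has these adjoints if and only if the category is finite. The adjoints compute hypothetical queries, and no model other than the terminal one preserves them. It is then asked how many columns auxiliary Datalog tables must have in order to supply such adjoints for a path query. At most three suffice exactly for regular languages. The context-free generation-gap queries are classified: each needs two columns, needs four, or admits no solution. Same generation is of the last kind. Indeed, it cannot be maintained under insertions by positive formulas from monotone auxiliary relations of any arity.
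\end{abstract}

\maketitle

\section{Introduction}

A database schema in the sense of \cite{LP25,Lam26} is a \emph{double olog}, that is, a finitely presented `double category of relations' \cite{Lam22}. Lambert \cite{Lam26} brings universal quantification into such schemas by requiring every substitution functor to have a right adjoint, or \emph{dependent product}. Together with strong tabulators and distributive coproducts this yields a \emph{FOML double olog}, which has implication, negation and modal operators. Now, adjoints are unique, so having them is a property of the schema. This invites two questions that are not taken up there. Which ordinary presentations, by tables and dependencies, generate a schema that has dependent products already? And when they are missing, can finitely many further tables and rules supply them?

The first question turns out to be one about view maintenance. A dependent product in a generated schema must say which answers a query \emph{would} have after an insertion. It exists exactly when this can be said by a positive query (Theorem~\ref{thm:criterion}). So schemas presented by inclusion dependencies have dependent products, as does the schema of a transitive relation, while the schema of a single endofunction does not. These adjoints should not be confused with relational division in a fixed database, for they are preserved by no nontrivial model (Proposition~\ref{prop:instances}).

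The second question occupies most of the paper. We study it for path queries, which are the queries defined by the role inclusions of description logic. The \emph{$\prod$-width} of such a query is the least number of columns per table in a Datalog presentation that computes it and has dependent products. Consider the query $G_U$ asking whether two individuals have a common ancestor, $n$ and $m$ generations above them, with $n-m$ in a given set $U$ of integers. Its $\prod$-width is $2$ when $U$ consists of the even numbers, $4$ when $U=\mathbb N$, and infinite when $U=\{0\}$. We determine the width whenever $G_U$ is context-free.

Several ingredients have a history. The reading of implication as hypothetical insertion is familiar from logic programming \cite{GR84,Bon90}, and Theorem~\ref{thm:criterion} combines compactness with Kripke--Joyal semantics over the category of models \cite{MR77}. Right adjoints that exist without having been postulated were found for Heyting algebras by Pitts \cite{Pit92} and studied generally in \cite{GZ97}. That regular path queries can be maintained under insertions by unions of conjunctive queries is due to Dong, Su and Topor \cite{DST95}. Our two-column construction adapts this, and our sufficient condition is a variant of the increment boundedness of \cite{DS95}. Extensions of regular role inclusions by auxiliary roles appear, for another purpose, in \cite{Kaz10}.

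To our knowledge the lower bounds are new even as statements about view maintenance. Same generation was known not to be maintainable in relational calculus when auxiliary relations are absent or strongly restricted \cite{DLW03}. On the other hand it is maintainable with aggregation \cite{LW97}, and comparisons of path lengths are maintainable under insertions by first-order formulas with auxiliary arithmetic \cite{MVZ16}. The lower bounds of \cite{MVZ16} concern quantifier-free updates. Ours allow existential quantifiers, inequalities and auxiliary relations of every arity, and require that the auxiliary relations be monotone queries and occur positively. Some such restriction is to be expected, since separating conjunctive from first-order updates with unrestricted auxiliary relations is left open in \cite{ZS17}.

In summary, the main results are the following.
\begin{enumerate}
\item A presentation by dependencies generates a FOML double olog exactly when its hypothetical queries are positive (Theorem~\ref{thm:criterion}). For a presentation of a category this means that the category is finite (Theorem~\ref{thm:functional}).
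\item A path query has $\prod$-width at most $3$ exactly when its language is regular (Theorem~\ref{thm:regular}). Likewise, role inclusions can be completed by Datalog tables of at most three columns exactly when they generate regular languages (Corollary~\ref{cor:roles}).
\item Same generation, Dyck and palindrome queries have infinite $\prod$-width. They cannot be maintained by positive updates from monotone auxiliary relations of any arity (Theorem~\ref{thm:infinite}).
\item A context-free $G_U$ has $\prod$-width $2$ if $U$ is periodic, $\infty$ if some residue class meets $U$ in exactly one point, and $4$ otherwise (Theorem~\ref{thm:trichotomy}).
\end{enumerate}
Double-categorical notation follows \cite{Lam26}. In particular $\odot$ is loose composition in diagrammatic order and $r^\dagger$ is the reverse of $r$. For coherent logic we use \cite{Joh02}.

\tableofcontents

\part{Dependent Products \& Insertion}

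This part identifies what a dependent product in a generated schema has to compute. It then settles the existence question for two familiar kinds of presentation.

\section{Presentations \& Hypothetical Queries}

A \textbf{presentation} $T$ consists of finitely many types, arrows (function symbols) and tables (relation symbols), together with finitely many \emph{dependencies}. These are axioms $\phi(\bar x)\vdash\exists\bar y\,\phi'(\bar x,\bar y)$, where $\phi$ and $\phi'$ are finite conjunctions of atoms, equations included. Models are set-based, and types may be empty. A \textbf{positive query} is a finite, possibly empty, disjunction of conjunctive queries.

\begin{con}[The Generated Olog]
Let $\cat C_T$ be the coherent syntactic category of $T$ with disjoint finite coproducts adjoined \cite[A1.4, D1.4]{Joh02}, and let $\dbl D_T$ be its double category of relations. By completeness of coherent logic, the proarrows between products of generating types are the positive queries, ordered by containment in all models of $T$.

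Since $\cat C_T$ is regular, $\dbl D_T$ is a `double category of relations' with strong tabulators \cite{Lam22}. Since coproducts in $\cat C_T$ are disjoint and stable, $+$ preserves pullbacks and images and products distribute over it. So $\dbl D_T$ is cocartesian and globally distributive. Right adjoints to substitution, if they exist, inherit Beck-Chevalley from the left adjoints.
\end{con}

\begin{defi}
$T$ is a \textbf{$\prod$-presentation} if every substitution functor of $\dbl D_T$ has a right adjoint, that is, if $\dbl D_T$ is a FOML double olog.
\end{defi}

\begin{rem}
Finite presentation is thus understood with tabulators and coproducts among the generating operations. Some such convention is forced. If all objects were products of finitely many generating types, then in a model the cardinalities of all the objects $1+\dots+1$ would be products of finitely many numbers, whereas there are infinitely many primes.
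\end{rem}

\begin{defi}
Let $\phi(\bar x,\bar y)$ be a conjunction of atoms and $\psi(\bar x,\bar y)$ a positive query. The \textbf{hypothetical query} $[\phi]\psi$ holds of a tuple $\bar a$ in a model $M$ if, for every homomorphism of models $h\colon M\to N$ and every $\bar b$ in $N$,
\[
N\models\phi(h\bar a,\bar b)\quad\text{implies}\quad N\models\psi(h\bar a,\bar b).
\]
\end{defi}

\begin{thm}\label{thm:criterion}
The following are equivalent.
\begin{enumerate}
\item $T$ is a $\prod$-presentation.
\item Each hypothetical query is defined on all models of $T$ by a positive query.
\item Each hypothetical query is defined on all models of $T$ by a first-order formula.
\end{enumerate}
In this case $[\phi]\psi$ is the dependent product of $\phi\wedge\psi$ along the projection $\{\bar x,\bar y\mid\phi\}\to\{\bar x\mid\top\}$.
\end{thm}
\begin{proof}
Let $\Gamma(\phi,\psi)$ be the set of positive queries $\chi(\bar x)$ with $\chi\wedge\phi\vdash_T\psi$. We claim that $[\phi]\psi$ is their union. Each of them implies $[\phi]\psi$, since homomorphisms preserve positive queries. Conversely, if $[\phi]\psi$ holds of $\bar a$, then $T$, the positive diagram of $M$ and $\phi(\bar a,\bar y)$ entail $\psi(\bar a,\bar y)$. By compactness a finite part of the diagram suffices. Quantifying away its constants other than $\bar a$ gives a member of $\Gamma(\phi,\psi)$ true of $\bar a$.

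So a greatest element of $\Gamma(\phi,\psi)$ defines $[\phi]\psi$. If a first-order formula defines $[\phi]\psi$, then by compactness the union is equivalent to a finite subunion, which is a greatest element. Thus (2) and (3) both say that every $\Gamma(\phi,\psi)$ has a greatest element.

Substitution along $(f,g)$ is pullback along $f\times g$. So (1) says that all pullback maps between subobject lattices of $\cat C_T$ have right adjoints. The right adjoint along the stated projection produces the greatest element of $\Gamma(\phi,\psi)$. Conversely, let an arrow between formulas have graph $\bigvee_i\exists\bar z\,\phi_i(\bar x,\bar y,\bar z)$, where $\bar x$ ranges over the codomain. The value of the right adjoint at $\psi(\bar y)$ is the meet of the codomain with the greatest elements of the sets $\Gamma(\phi_i,\psi)$. Arrows between finite coproducts of formulas are treated summand by summand.
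\end{proof}

\begin{exa}
Let $T$ have a single table $r$, read as \emph{ancestor}, with $r\odot r\leq r$. Writing $r^=$ for $r\vee\id$, we have
\[
[r(x,y)]\,r(x',y')\;=\;r(x',y')\vee\big(r^=(x',x)\wedge r^=(y,y')\big).
\]
So the local implication of the schema is the usual rule for updating a transitive closure.
\end{exa}

\begin{exa}\label{exa:inns}
Let $T$ have no axioms and two tables, instanced as follows.
\[
\begin{tabular}{|l|l|}
\hline\multicolumn{2}{|c|}{\bf Serves}\\
\hline Green Dragon & ale\\
\hline Green Dragon & mushrooms\\
\hline Ivy Bush & ale\\ \hline
\end{tabular}\qquad\qquad
\begin{tabular}{|l|}
\hline {\bf Wanted}\\
\hline ale\\
\hline mushrooms\\ \hline
\end{tabular}
\]
Relational division returns the Green Dragon. The query $[\mathrm{Wanted}(y)]\,\mathrm{Serves}(x,y)$, with $y$ bound, returns nothing, since the list could be extended by a dish that nobody serves.
\end{exa}

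This discrepancy is general. Each model of $T$ induces a double functor $\dbl D_T\to\Rel$, and a data instance in the sense of \cite{Lam26} is required to preserve dependent products.

\begin{prop}\label{prop:instances}
Let $T$ be a $\prod$-presentation. A model that preserves dependent products is terminal.
\end{prop}
\begin{proof}
The terminal structure is a model of $T$ satisfying every conjunctive query. So no two conjunctive queries are disjoint in $\dbl D_T$, and $\neg\phi=\bot$ for each conjunctive $\phi$. Now, $\neg\phi$ is the dependent product of $\bot$ along the inclusion of $\phi$. In a model preserving it, $\phi$ therefore holds of all tuples. Apply this to $\exists x\,\top$, to $x=y$ and to each table.
\end{proof}

Thus dependent products that are meant to execute division on nontrivial data cannot come from a presentation by dependencies alone. Those that do come from one describe how queries respond to insertions.

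\section{Rewritable \& Functional Presentations}

Suppose for the moment that the signature has no arrows. Write $M+\phi(\bar a)$ for the structure obtained from $M$ by adjoining new elements $\bar y$, inserting the rows listed in $\phi(\bar a,\bar y)$, and making the identifications listed there. Then $[\phi]\psi$ holds of $\bar a$ exactly when $(\bar a,\bar y)$ is a \emph{certain answer} to $\psi$ in $M+\phi(\bar a)$, meaning that every homomorphism to a model of $T$ sends it to an answer.

\begin{lem}\label{lem:free}
In a signature without arrows, for positive $\psi$, the condition $M+\phi(\bar a)\models\psi(\bar a,\bar y)$ is defined on all structures $M$ by a positive query.
\end{lem}
\begin{proof}
The condition is preserved by homomorphisms of pairs $(M,\bar a)$. When it holds, a match of $\psi$ uses boundedly many elements and rows. Keep $\bar a$ and one preimage of each of those that come from $M$. This gives a substructure $M_0$ of bounded size. The map $M_0+\phi(\bar a)\to M+\phi(\bar a)$ is injective, because the identifications involve only $\bar a$ and $\bar y$. So the condition holds in $M_0$. Up to isomorphism there are finitely many such $(M_0,\bar a)$. Take the disjunction of their positive diagrams, read as conjunctive queries.
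\end{proof}

Call $T$ \textbf{rewritable} if the certain answers to each positive query are defined on all structures by a positive query. Examples are presentations without axioms, with inclusion dependencies only, or more generally with linear tuple-generating dependencies \cite{CGL12}.

\begin{cor}
Every rewritable presentation without arrows is a $\prod$-presentation.
\end{cor}
\begin{proof}
Apply Lemma~\ref{lem:free} to the rewriting of $\psi$ and use Theorem~\ref{thm:criterion}.
\end{proof}

At the other extreme are the functional schemas of \cite{Spi12}. These have only unary arrows and path equations. Such a presentation presents a category $\cat A$, and its models are the functors $\cat A\to\mathbf{Set}$.

\begin{thm}\label{thm:functional}
A finite presentation of a category $\cat A$ is a $\prod$-presentation if and only if $\cat A$ is finite.
\end{thm}
\begin{proof}
Let $F$ be the functor freely generated by $\bar x$, and $E$ the functor presented by $\phi(\bar x,\bar y)$. Then $[\phi]\psi$ holds of $\bar a\colon F\to M$ exactly when $\psi$ holds in the pushout $M+_FE$, which is computed pointwise.

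Suppose that $\cat A$ is finite and that $\psi$ has a match in this pushout. Let $M_0\subseteq M$ be generated by $\bar a$ and one preimage of each witness that comes from $M$. Its size is bounded. The map $M_0+_FE\to M+_FE$ is injective, so it reflects equations, and the match lifts. Conclude as in Lemma~\ref{lem:free}.

Conversely, fix objects $X,Y$ and free variables $x$ and $y$ of these types. Take a bound variable $z_W$ for each object $W$. Let $\phi$ say that $x=z_X$ and that $f(z_W)=z_{W'}$ for each generator $f\colon W\to W'$. The pushout then glues the terminal functor to $M$, collapsing onto it the subfunctor generated by $x$. Hence
\[
[\phi](y=z_Y)\;=\;\bigvee_{f\in\cat A(X,Y)}y=f(x).
\]
If this is first-order, then by compactness finitely many $f$ suffice. Evaluating in the model $\cat A(X,-)$ at $x=1_X$ shows that these exhaust $\cat A(X,Y)$.
\end{proof}

Finiteness of a finitely presented group is undecidable \cite{Rab58}. It is therefore undecidable whether a presentation is a $\prod$-presentation.

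\part{Path Queries \& Auxiliary Tables}

We now allow the presentation to grow by further tables and rules, with no further types, and count the columns needed to obtain dependent products. Upper bounds come from bounding the depth of derivations after an insertion. Lower bounds come from splicing together several witnesses of one positive query.

\section{Width \& Regular Languages}

A \textbf{Datalog presentation} has one type $X$ and no arrows, and the conclusion of each axiom is a conjunction of table atoms without quantifiers. Every structure $C$ then has a \emph{closure} $\overline C$, the least model on the same set containing its rows. The certain answers in $C$ are the answers in $\overline C$.

Let $\Sigma$ be a finite set of binary tables. A \emph{graph} is a structure for $\Sigma$, with any other tables left empty. For $L\subseteq\Sigma^*$, an \emph{$L$-walk} is a directed walk whose label lies in $L$.

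\begin{defi}
A Datalog presentation \textbf{computes} $L$ if there is a positive query $q(x,y)$ which, for every finite graph $G$, holds in $\overline G$ of exactly the pairs joined in $G$ by an $L$-walk. The \textbf{$\prod$-width} of $L$ is the least $k\geq2$ such that $L$ is computed by a Datalog $\prod$-presentation whose tables have at most $k$ columns. It is $\infty$ if there is none.
\end{defi}

Call a Datalog presentation \textbf{increment bounded} if for each $\phi$ there is an $n$ such that, for all models $M$ and tuples $\bar a$, each row of the closure of $M+\phi(\bar a)$ has a derivation of depth at most $n$. Note that $\phi$ may insert rows into the auxiliary tables too, and may identify elements.

\begin{lem}\label{lem:bounded}
An increment bounded presentation is a $\prod$-presentation.
\end{lem}
\begin{proof}
The rows with derivations of depth at most $n$ are defined by positive queries. Substitute these into $\psi$ and apply Lemma~\ref{lem:free} and Theorem~\ref{thm:criterion}.
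\end{proof}

In $M+\phi(\bar a)$, call the images of $\bar a$ and $\bar y$ \emph{marked}. There are at most $p$ of them, where $p$ is the length of $(\bar x,\bar y)$. Call a row \emph{old} if it is the image of a row of $M$. An unmarked element has exactly one preimage in $M$, and any row of $M+\phi(\bar a)$ containing it is old.

\begin{con}\label{con:monoid}
Let $\eta\colon\Sigma^*\to\mathsf M$ be a homomorphism to a finite ordered monoid with unit $1$. The presentation $T_\eta$ has further binary tables $A_\mu$ for $\mu\in\mathsf M$, and axioms
\[
\id\leq A_1,\qquad \sigma\leq A_{\eta(\sigma)}\ \ (\sigma\in\Sigma),\qquad A_\mu\odot A_\nu\leq A_{\mu\nu},\qquad A_\mu\leq A_\nu\ \ (\mu\leq\nu).
\]
\end{con}

\begin{lem}\label{lem:monoid}
$T_\eta$ is increment bounded. Moreover, each row $A_\nu(x,y)$ in the closure of $M+\phi(\bar a)$ is old or \emph{factors through} a marked element $z$, in the sense that $A_\mu(x,z)$ and $A_{\mu'}(z,y)$ hold there with $\mu\mu'\leq\nu$.
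\end{lem}
\begin{proof}
Label rows of $A_\mu$ by $\mu$ and rows of $\sigma$ by $\eta(\sigma)$. Then $A_\nu(x,y)$ is derivable exactly when some possibly empty chain of rows leads from $x$ to $y$ with product of labels at most $\nu$. Take a shortest one. Two rows meeting at an unmarked element are old and compose in $M$, so every junction is marked. No two junctions have both the same element and the same product of preceding labels, since the part between them could be removed. So the chain has at most $p|\mathsf M|+1$ rows, which bounds the depth. If it visits no marked element, it is empty or a single old row, and $A_\nu(x,y)$ is old.
\end{proof}

\begin{cor}\label{cor:two}
Regular languages have $\prod$-width $2$.
\end{cor}
\begin{proof}
Let $\eta$ recognize $L$, with the discrete order, and put $q=\bigvee_{\mu\in\eta(L)}A_\mu$.
\end{proof}

\section{Splicing \& Three Columns}

The lower bounds use very little of the presentation. A query on finite graphs is \textbf{monotone} if it is preserved by injective homomorphisms. Every Datalog query is monotone, even if inequalities are allowed in its rules.

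\begin{defi}\label{def:maintainable}
A language $L$ is \textbf{$k$-maintainable} if for each finite graph $\Phi$ with chosen vertices $s,t$ there is a formula $\chi$, with one free variable for each vertex of $\Phi$, such that:
\begin{enumerate}
\item $\chi$ is built by $\wedge$, $\vee$ and $\exists$ from equations, inequalities and monotone queries of arity at most $k$;
\item a finite graph $G$ containing the vertices of $\Phi$ satisfies $\chi$ at these vertices exactly when $G\cup\Phi$ has an $L$-walk from $s$ to $t$.
\end{enumerate}
\end{defi}

Suppose that a system stores finitely many monotone queries of arity at most $k$, including the edges and the answer for $L$, and recomputes each after an edge insertion by a positive query with inequalities. Composing the updates over the edges of $\Phi$ shows that $L$ is $k$-maintainable. So the definition covers incremental evaluation by unions of conjunctive queries with Datalog-defined auxiliary relations, as in \cite{DST95}. It also covers our schemas.

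\begin{lem}\label{lem:maintainable}
A language of $\prod$-width at most $k$ is $k$-maintainable.
\end{lem}
\begin{proof}
Let $\phi$ list the edges of $\Phi$, with all variables free. Then $[\phi]q(s,t)$ holds in $\overline G$ exactly when $q(s,t)$ holds in $\overline{G\cup\Phi}$. By Theorem~\ref{thm:criterion} this is a positive query in the tables of $\overline G$, each of which is a monotone query of $G$.
\end{proof}

\begin{con}[Shapes and Arcs]\label{con:shapes}
Fix $\Phi$ and $\chi$ as in Definition~\ref{def:maintainable}, and an integer $D\geq1$. Write $\chi$ as a disjunction of existentially quantified conjunctions. The conjuncts that are monotone queries will be called \emph{atoms}.

Fix also finitely many \emph{slots}, that is, pairs $(s_i,t_i)$ of vertices of $\Phi$, all these vertices being distinct. An \emph{input} $\bar w$ assigns a nonempty word $w_i$ to each slot. Let $G(\bar w)$ consist of the vertices of $\Phi$ and, for each $i$, a fresh path from $s_i$ to $t_i$ labelled $w_i$. The input is \emph{accepted} if $G(\bar w)$ satisfies $\chi$.

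For each accepted input choose a disjunct and a satisfying assignment. The values of its variables, free or bound, are the \emph{cut points}. They divide the paths into \emph{segments}. The \textbf{shape} of the input records:
\begin{enumerate}
\item the disjunct, and which of its variables have equal values;
\item which variables lie on each path, in what order, and at what distances modulo $D$ from its start;
\item a choice of a longest segment on each path.
\end{enumerate}
There are finitely many shapes, and inputs of the same shape have corresponding cut points and segments. An \textbf{arc} of an atom is a pair of distinct cut points on one path that are consecutive among the arguments of that atom lying on the path. An arc covers one or more segments, and an input labels it by a word. Notice that an atom has arcs in at most $k/2$ slots.

A \textbf{route} is a walk from $s$ to $t$ made of edges of $\Phi$ and arcs, each arc being tagged by its atom. The set of routes depends only on the shape.
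\end{con}

\begin{lem}[Splicing]\label{lem:splice}
Fix a shape, and choose for each of its atoms $\alpha$ an accepted input $\bar w^\alpha$ of that shape. Label the arcs of $\alpha$ according to $\bar w^\alpha$. Then some route has its label in $L$.
\end{lem}
\begin{proof}
Take one copy $Z$ of the set of cut points, and a separate copy of $G(\bar w^\alpha)$ for each $\alpha$. Glue the latter to $Z$ at the arguments of $\alpha$ only. Call the result $G^*$. Each $G(\bar w^\alpha)$ maps injectively to $G^*$, so each atom holds in $G^*$ by monotonicity. The equations and inequalities hold because they depend only on the shape. Hence $G^*\cup\Phi$ has an $L$-walk from $s$ to $t$. Each copy is a disjoint union of directed paths, so a walk entering it must follow an arc until it returns to $Z$. The walk is therefore a route.
\end{proof}

\begin{thm}\label{thm:regular}
For any language $L$, the following are equivalent: $L$ is regular; $L$ has $\prod$-width $2$; $L$ has $\prod$-width at most $3$; $L$ is $3$-maintainable.
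\end{thm}
\begin{proof}
By Corollary~\ref{cor:two} and Lemma~\ref{lem:maintainable} it suffices to show that the last condition implies the first. Fix a letter $\sigma$. Let $\Phi$ have two slots and one edge, labelled $\sigma$, from $t_1$ to $s_2$. Put $s=s_1$ and $t=t_2$. An input $(u,v)$ is accepted exactly when $u\sigma v\in L$.

Let $(u,v)$ and $(u',v')$ be accepted with the same shape. No atom has arcs in both slots. Assign $(u,v)$ to the atoms with arcs in the first slot, and $(u',v')$ to the others. Every route now reads $u\sigma v'$, so this word is in $L$ by Lemma~\ref{lem:splice}. Consequently the set of nonempty $v'$ with $u\sigma v'\in L$ is determined by the set of shapes of accepted inputs with first entry $u$. So $L$ has finitely many left quotients, and is regular.
\end{proof}

Consider now a presentation $T$ by \emph{role inclusions} $r_1\odot\dots\odot r_n\leq r$, with $n\geq0$, over a set $\Sigma$ of binary tables. Let $L_r\subseteq\Sigma^*$ consist of the words derivable from $r$ by the productions $r\to r_1\cdots r_n$. In the closure of a graph, the table $r$ holds the pairs joined by an $L_r$-walk. A \textbf{completion} of $T$ is a Datalog $\prod$-presentation containing $T$ that derives from each graph the same $\Sigma$-rows as $T$.

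\begin{cor}\label{cor:roles}
A presentation by role inclusions has a completion with tables of at most three columns if and only if every $L_r$ is regular. In that case binary tables suffice.
\end{cor}
\begin{proof}
A completion computes each $L_r$, so necessity follows from Theorem~\ref{thm:regular}. For sufficiency, put $w\preceq w'$ when $xw'y\in L_r$ implies $xwy\in L_r$ for all words $x,y$ and all $r$. By regularity the quotient of $\Sigma^*$ by this preorder is a finite ordered monoid. Let $\eta$ be the quotient map. Note that $w\preceq r$ exactly when $w\in L_r$.

Add the axioms $A_{\eta(r)}\leq r$ to $T_\eta$. These only make $r$ a copy of $A_{\eta(r)}$, so the result is still increment bounded. It implies the axioms of $T$, which may thus be added as well. In the closure of a graph it derives $r(x,y)$ exactly when a walk from $x$ to $y$ has a label $w\preceq r$.
\end{proof}

\section{Same Generation}

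Two paths can be compared by a table with four columns, so the previous argument goes no further. To defeat every arity we insert edges that close many paths into a ring. The query then asks whether the circumference of the ring divides the length of one more path. No atom sees the whole ring, and the atoms cannot be made to agree on the number of turns. The hypothesis below is that $L$ has a very strict iterative pair, in the terminology of \cite{Boa76}.

\begin{thm}\label{thm:infinite}
Suppose there are words $x,u,y,v,z$ such that, for all $i,j\geq0$,
\[
xu^iyv^jz\in L\quad\text{if and only if}\quad i=j.
\]
Then $L$ is not $k$-maintainable for any $k$. In particular its $\prod$-width is infinite.
\end{thm}
\begin{proof}
The words $u$ and $v$ are necessarily nonempty. Replacing $x,y,z$ by $xu$, $uyv$, $vz$, we may assume that these are nonempty too. Suppose that $L$ is $k$-maintainable with $k\geq2$. Let $\Phi$ have slots $0,1,\dots,k$, further vertices $s,t$, and fresh connecting paths
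\[
s\xrightarrow{\,x\,}s_1,\qquad t_i\xrightarrow{\,u\,}s_{i+1}\ \ (1\leq i<k),\qquad t_k\xrightarrow{\,u\,}s_1,\qquad s_1\xrightarrow{\,y\,}s_0,\qquad t_0\xrightarrow{\,z\,}t.
\]
Slots $1,\dots,k$ form the \emph{ring}. A route makes some number $m\geq0$ of turns around the ring and then crosses slot $0$ once. Apply Construction~\ref{con:shapes} with $D=|u||v|$, and let $\kappa$ bound the number of segments in any shape.

All our inputs have powers of $u$ in the ring and a power of $v$ in slot $0$. Measure lengths in units of $|u|$ in the ring and of $|v|$ in slot $0$. Shapes record positions modulo $D$, so even after splicing each route reads a word $xu^iyv^jz$. Here $i$ is $mk$ plus the total length of the ring arcs traversed, and $j$ is the total length of the arcs traversed in slot $0$.

\smallskip\noindent\emph{Step 1: passing to real lengths.}
For integers $N,n\geq1$ and a real \emph{scale} $\tau\in(0,1]$, the input
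\[
w_1=\dots=w_k=u^{\lceil\tau n\rceil},\qquad w_0=v^{Nk(\lceil\tau n\rceil+1)}
\]
is accepted, by a walk with $N$ turns. Let $n\to\infty$ along a fixed nonprincipal ultrafilter. For almost all $n$ the shape is the same, and the length of each segment divided by $\tau n$ has a limit. Call this shape, together with these limiting lengths, the \emph{profile} of $(N,\tau)$. In a profile each ring slot has length $1$, its chosen longest segment has length at least $1/\kappa$, and slot $0$ has length $Nk$.

Fix a shape with atoms $1,\dots,r$, and pairs $(N_\alpha,\tau_\alpha)$ whose profiles have that shape. For a route, let $X_\alpha$ be the total length of the ring arcs of $\alpha$ that it traverses, counted with multiplicity and measured in the profile of $(N_\alpha,\tau_\alpha)$. Define $Y_\alpha$ likewise for slot $0$. Every route with $m$ turns satisfies
\begin{equation}\label{eq:bounds}
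X_\alpha\leq mk,\qquad Y_\alpha\leq N_\alpha k,
\end{equation}
and, for each atom $j$,
\begin{equation}\label{eq:share}
mk\leq2\kappa\sum_{\alpha\neq j}X_\alpha .
\end{equation}
Indeed, $j$ has no arcs in at least $k/2$ ring slots, and in each of these the chosen longest segment is crossed $m$ times on arcs of other atoms. We claim that some route satisfies
\begin{equation}\label{eq:balance}
\sum_\alpha\tau_\alpha(X_\alpha-Y_\alpha)=0 .
\end{equation}
For almost all $n$, Lemma~\ref{lem:splice} supplies a route that reads equally many copies of $u$ and $v$. Each turn has length at least $n\min_\alpha\tau_\alpha/\kappa$, while the crossing of slot $0$ has length $O(n)$. So the number of turns is bounded independently of $n$. There are finitely many such routes, and one of them serves for almost all $n$. Dividing by $n$ and taking the limit gives (\ref{eq:balance}).

\smallskip\noindent\emph{Step 2: choosing the numbers of turns.}
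For fixed $N$, the shape of the profile and the rounded-up lengths of its segments in slot $0$ take finitely many values as $\tau$ varies. Choose a value that occurs for arbitrarily small $\tau$, and call the scales giving this value \emph{admissible} for $N$. Write $f_e(N)$ for the rounded-up length of the segment $e$ of slot $0$.

Pass to an infinite set of $N$ on which the shape is constant and each $f_e$ is either constant or tends to infinity. In the latter case call $e$ \emph{growing}. Some segment is growing, since $\sum_ef_e(N)\geq Nk$. Let $K$ be the sum of the constant $f_e$, and let $1,\dots,r$ be the atoms of the shape. Choose $N_1,\dots,N_r$ successively from this set so that, for every growing $e$,
\begin{equation}\label{eq:turns}
f_e(N_j)-1>2\kappa\Big(rK+k\sum_{\alpha<j}N_\alpha\Big).
\end{equation}
Put $R=k\sum_\alpha N_\alpha$.

\smallskip\noindent\emph{Step 3: choosing the scales.}
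Having chosen $\tau_1,\dots,\tau_{j-1}$, put
\[
H_j=2\kappa R\Big(1+\sum_{\alpha<j}\frac1{\tau_\alpha}\Big).
\]
There are finitely many routes with $mk\leq H_j$. The values of $\sum_{\alpha<j}\tau_\alpha(X_\alpha-Y_\alpha)$ on these routes depend only on choices already made. Choose $\tau_j$ admissible for $N_j$ and so small that $\tau_j(H_j+R)$ is less than the absolute value of each nonzero one.

Now take a route satisfying (\ref{eq:balance}). We show by downward induction that $X_j=Y_j$ for every $j$. Assume this for the atoms after $j$. Then $\sum_{\alpha>j}X_\alpha\leq R$ by (\ref{eq:bounds}). For $\alpha<j$, equation (\ref{eq:balance}) gives $\tau_\alpha X_\alpha\leq\sum_\beta\tau_\beta Y_\beta\leq R$. Hence $mk\leq H_j$ by (\ref{eq:share}). Using (\ref{eq:balance}) and (\ref{eq:bounds}) again,
\[
\Big|\sum_{\alpha<j}\tau_\alpha(X_\alpha-Y_\alpha)\Big|=\tau_j\,|X_j-Y_j|\leq\tau_j(H_j+R).
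\]
By the choice of $\tau_j$ the left side is zero. So $X_j=Y_j$.

\smallskip\noindent\emph{Step 4: the contradiction.}
The route crosses each segment of slot $0$ once. Let $j$ be the greatest atom on one of whose arcs it crosses a growing segment, say $e$. Then $Y_\alpha\leq K$ for $\alpha>j$, and therefore
\[
f_e(N_j)-1\leq Y_j=X_j\leq mk\leq2\kappa\sum_{\alpha\neq j}Y_\alpha\leq2\kappa\Big(rK+k\sum_{\alpha<j}N_\alpha\Big).
\]
This contradicts (\ref{eq:turns}).
\end{proof}

\begin{exa}
The theorem applies to $\{a^nb^n\mid n\geq0\}$, to the Dyck languages, and to the palindromes over two letters, using the words $a^iba^j$ for the last. In particular the same generation schema
\[
\id\leq g,\qquad a\odot g\odot b\leq g
\]
has no completion at all.
\end{exa}

\begin{rem}
Same generation is often posed for a single table \emph{parent}, and the proof covers this version too. Take $u=x=a$, $v=z=b$ and $y=ab$, and read $a\cup b^\dagger$ as the parent table. Monotone queries of that table are monotone queries of the graph. In every graph used in the proof, the midpoint of the path $y$ is the only vertex incident to both letters. So on these graphs the two versions of the query agree at $(s,t)$.
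\end{rem}

\section{Four Columns \& Generation Gaps}

For $U\subseteq\mathbb Z$, let $G_U=\{a^nb^m\mid n-m\in U\}$. Read $a$ as \emph{has parent} and $b$ as \emph{has child}. One might now expect every nonregular $G_U$ to have infinite width. But an arbitrarily sparse progression of additional gaps is enough to remove the obstruction. Fix $d,h\geq1$ and put
\[
V=\{0\}\cup\{dj\mid j\geq h\}.
\]

\begin{con}\label{con:four}
Let $\mathsf M$ be the additive monoid $\mathbb N$ modulo $dh=dh+d$, discretely ordered. The class $e$ of $dh$ is $V\setminus\{0\}$, and a sum in $\mathsf M$ is zero only if all its terms are. Put $c=b^\dagger$. Take the tables and axioms of Construction~\ref{con:monoid} twice: tables $A_i$ counting $a$-edges in $\mathsf M$, and tables $B_i$ counting $c$-edges in $\mathbb Z/d$. A subscript from $\mathsf M$ on $B$ is read modulo $d$.

The presentation $T_V$ has in addition tables $P_i\colon X\times X\proto X\times X$ for nonzero $i\in\mathsf M$, and the axioms
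\begin{align}
a\times c&\leq P_1,\tag{P1}\\
A_e\times\id&\leq P_e,\tag{P2}\\
\big(A_i\odot(A_l\wedge\id)\odot A_j\big)\times B_{i+j}&\leq P_{i+j}\qquad(l\neq0,\ i+j\neq0),\tag{P3}\\
P_i\odot P_j&\leq P_{i+j},\tag{P4}\\
P_i&\leq A_i\times B_i.\tag{P5}
\end{align}
Axiom (P3) says that an $a$-walk passing through a cycle can be matched with any $c$-walk of the right residue.
\end{con}

\begin{prop}\label{prop:four}
$T_V$ computes $G_V$ and is increment bounded.
\end{prop}
\begin{proof}
Let $q(x,x')$ say that $x=x'$, or that some $P_i$ relates $(x,x')$ to a pair $(z,z)$. Axioms (P1), (P2) and (P4) derive $q$ from any $G_V$-walk. For the converse, given a graph, interpret $A_i$ and $B_i$ by walks with lengths in the indicated classes. Interpret $P_i$ by those rows of $A_i\times B_i$ whose two components are also joined by an $a$-walk of length $n$ and a $c$-walk of length $m$ with $n-m\in V$. This is a model. Indeed (P4) holds since $V+V\subseteq V$, and (P3) holds by going around the cycle a large multiple of $d$ times. The other axioms are immediate. The closure is contained in this model, so $q$ computes $G_V$.

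Now let $C=M+\phi(\bar a)$ for an arbitrary model $M$. At the cost of one in depth, we may assume that $\phi$ contains the consequences under (P5) of its own atoms. Then $C$ satisfies (P5). Let $A^*_i$ and $B^*_i$ be the rows derived from $C$ by the axioms of Construction~\ref{con:monoid}. They have derivations of bounded depth by Lemma~\ref{lem:monoid}.

A \emph{step} with label $i$ is a $P_i$-row of $C$, or a $P_i$-row obtained from $a,c,A^*,B^*$ by one of (P1)--(P3). Each step with label $i$ lies in $A^*_i\times B^*_i$, and so does the composite of any chain of steps with total label $i$. Hence (P5) yields nothing further, and the $P$-rows of $\overline C$ are exactly these composites. It remains to bound the length of a shortest chain with given ends and total label. Suppose it has more than one step. Then none of its steps comes from (P3), for otherwise the whole composite would be a single (P3) step.

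Call a step \emph{left-marked} if its $A^*$-component factors through a marked element. This includes the case where the first coordinate of its source is marked, since $\id\leq A_0$. Call a step \emph{right-marked} if the second coordinate of its source is marked.

There are at most $2p$ left-marked steps. For if three steps factor through the same element $z$, the part of the chain between the first and third visits contains a whole step. It thus gives $A^*_l(z,z)$ with $l\neq0$, and the composite of the chain is a single (P3) step.

There are at most $pd(h+1)$ right-marked steps. For suppose that more than $d(h+1)$ steps have sources with the same second coordinate. Represent the labels by positive integers. At $h+2$ of these sources the sums of the preceding labels agree modulo $d$. The part of the chain from the first of them to the last has at least two steps, and its total label is a multiple of $d$ exceeding $dh$. So it has label $e$ and can be replaced by one (P2) step.

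Any step that is neither left-marked nor right-marked is old. For a row of $C$ this is because it has an unmarked entry. For a (P1) step both edges are old, and (P1) holds in $M$. For a (P2) step the $A^*_e$-row is old by Lemma~\ref{lem:monoid}, the second coordinate comes from $M$, and (P2) holds in $M$. Two such steps cannot be consecutive, since they would meet at a pair of unmarked elements and compose in $M$ by (P4). The chain therefore has at most $2\big(2p+pd(h+1)\big)+1$ steps.
\end{proof}

Call $U$ \textbf{periodic} if $U+d=U$ for some $d\geq1$. Call $u\in U$ \textbf{isolated} if $U\cap(u+d\mathbb Z)=\{u\}$ for some $d\geq1$. This is isolation in the profinite topology of $\mathbb Z$. Periodic sets have no isolated points.

\begin{thm}\label{thm:trichotomy}
Suppose that $G_U$ is context-free. Its $\prod$-width is
\begin{enumerate}
\item $2$, if $U$ is periodic;
\item $4$, if $U$ is not periodic and has no isolated point;
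\item $\infty$, if $U$ has an isolated point.
\end{enumerate}
The least $k\geq2$ for which $G_U$ is $k$-maintainable is given by the same list.
\end{thm}
\begin{proof}
If $U$ is periodic then $G_U$ is regular. Conversely, if $G_U$ is regular then $a^n$ and $a^{n+d}$ have the same left quotient for some $n\geq0$ and $d\geq1$. Testing against all words $a^ib^j$ gives $U+d=U$. So Theorem~\ref{thm:regular} gives (1) and the lower bound in (2).

If $U\cap(u_0+d\mathbb Z)=\{u_0\}$, apply Theorem~\ref{thm:infinite} with $x=a^{\max(u_0,0)}$, $u=a^d$, $y$ empty, $v=b^d$ and $z=b^{\max(-u_0,0)}$. This gives (3).

Suppose finally that $U$ has no isolated point. The languages $G_U\cap a^*$ and $G_U\cap b^*$ are context-free over one letter, hence regular. So there are $d,\theta\geq1$ such that membership in $U$ depends only on the residue modulo $d$ on each of $[\theta,\infty)$ and $(-\infty,-\theta]$. A residue class that meets $U$ meets it in an infinite set, since otherwise a finer class would isolate a point. Choose $h$ with $dh\geq2\theta$, form $V$ as above, and put
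\[
U_\pm=\{u\in\mathbb Z\mid u\pm V\subseteq U\}.
\]
Then $U=U_+\cup U_-$. This is clear for elements with $|u|\geq\theta$. If $u\in U$ and $|u|<\theta$, then $U$ contains the whole residue class of $u$ within one of the two rays, and that ray contains $u+(V\setminus\{0\})$ or $u-(V\setminus\{0\})$. It follows that
\[
G_U=\bigcup_\pm\Big(\{a^i\mid i\geq0,\ i\in U_\pm\}\cdot G_{\pm V}\ \cup\ G_{\pm V}\cdot\{b^i\mid i\geq0,\ -i\in U_\pm\}\Big).
\]
Indeed, each word on the right has its gap in some $u\pm V\subseteq U$, and each word on the left arises with a factor $a^nb^n$ from $G_{\pm V}$.

The sets $U_\pm$ are definable in Presburger arithmetic, so the one-letter languages here are regular. They are computed by instances of Construction~\ref{con:monoid}. The language $G_V$ is computed by $T_V$, and $G_{-V}$ by $T_V$ with $a$ and $c$ exchanged and the query reversed. Take the union of these presentations, with disjoint auxiliary tables. The shared tables $a$ and $b$ occur in no conclusion, so closures are computed separately and the union is increment bounded. Positive queries are closed under $\vee$ and $\odot$, so it computes $G_U$. By Lemma~\ref{lem:bounded} the width is at most $4$.

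The last statement follows from Lemma~\ref{lem:maintainable}, since both lower bounds were proved for maintainability.
\end{proof}

\begin{exa}
\emph{Different generation}, with $U=\mathbb Z\setminus\{0\}$, has width $4$. \emph{Cousin once removed}, with $U=\{-1,1\}$, has infinite width. Same generation has infinite width, but its width drops to $4$ if all gaps of at least a thousand generations in one direction are also accepted.
\end{exa}

\section{Conclusion \& Prospectus: The Role of Types}

For a schema presented by dependencies, having dependent products amounts to containing its own update rules. For path queries this has a definite price in columns. We have determined which languages need at most three, and found the price of every context-free generation-gap query.

Two questions are left open. The first is to classify all context-free languages. We know of none whose $\prod$-width is finite and greater than $4$, and we do not know whether the obstruction of Theorem~\ref{thm:infinite} is the only one. The second concerns completions that introduce new types and existential dependencies. Splicing relies on each auxiliary row mentioning boundedly many of the original elements, and an element of a new type can stand for arbitrarily many. Our lower bounds therefore leave open whether every presentation has a conservative extension of this more general kind to a $\prod$-presentation.

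\end{document}
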